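# UNIVERSALITY AND ∃ℝ-COMPLETENESS OF DOUBLY STOCHASTIC INVERSE SINGULAR VALUE PROBLEMS WITH PRESCRIBED DIAGONAL AND ALGEBRAIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract** The doubly stochastic inverse singular value problem with prescribed entries asks for a doubly stochastic matrix with given singular values and a given diagonal. We show that it can encode any system of integer polynomial equations on a cube. From such a system we construct, in polynomial time, an instance with all diagonal entries equal to $1/2$ whose solution set modulo permutation similarity is homeomorphic to that of the system. Consequently, when the squared singular values are given as the roots of a rational polynomial, deciding solvability is complete for the existential theory of the reals. The same results hold for the symmetric doubly stochastic inverse eigenvalue problem with trace zero and a given rational characteristic polynomial. The proof rests on a spectral rigidity theorem for doubled odd cycles with light chords. Examples describe the consequences for the alternating projection method.

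**Keywords** Doubly stochastic matrix, inverse singular value problem, inverse eigenvalue problem, prescribed entries, universality, existential theory of the reals.

**MSC(2010)** 15A29, 15B51, 65F18, 68Q17, 14P10.

## 1. Introduction

An inverse singular value problem asks whether a matrix of a required structure can have a given list of singular values. When only the diagonal is prescribed, the answer is classical. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $|g_1|\ge\dots\ge|g_n|$. Sing [16] and Thompson [17] proved that a real matrix with singular values $\sigma_i$ and diagonal entries $g_i$ exists if and only if

$$\sum_{i=1}^k|g_i|\le\sum_{i=1}^k\sigma_i\quad(1\le k\le n),\qquad \sum_{i=1}^{n-1}|g_i|-|g_n|\le\sum_{i=1}^{n-1}\sigma_i-\sigma_n.\tag{1.1}$$

Much less is known under sign constraints. Wu and Lin [18] settled the case of nonnegative matrices of order two. Chen [5] considered doubly stochastic matrices, that is, nonnegative matrices whose rows and columns all sum to one, and studied the following problem.

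**DISVP-PE:** For nonnegative $\sigma_1,\dots,\sigma_n$ and positive $g_1,\dots,g_n$, find a doubly stochastic matrix $H$ with singular values $\sigma_i$ and diagonal entries $H_{ii}=g_i$.

Chen computes solutions by alternating projections, an approach also used in [13, 18], and singles out necessary and sufficient conditions as a difficult question. A related problem goes back to Perfect and Mirsky [14].

**SDIEP:** For real $\lambda_1,\dots,\lambda_n$, find a symmetric doubly stochastic matrix with these eigenvalues.

Constructions and results in small orders can be found in [12, 14]. Cao [4] showed that the symmetry requirement changes the answer for every $n\ge4$. Fang [6] asked which spectra have only one realization up to permutation similarity. As to complexity, Borobia and Canogar [3] proved that the real nonnegative inverse eigenvalue problem is NP-hard. Their argument adapts to the two problems above (see Section 5), but it leaves room for a criterion that consists of a combinatorial choice followed by inequalities such as (1.1).

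In this paper we show that both problems are as general as the solution of real polynomial systems, in the spirit of Mnëv's universality theorem [11].

**Theorem 1.1.** *Let $f_1,\dots,f_r\in\mathbb Z[x_1,\dots,x_m]$ and*

$$V=\{x\in[-1,1]^m: f_1(x)=\dots=f_r(x)=0\}.\tag{1.2}$$

*One can construct in polynomial time a monic rational polynomial whose roots $\lambda_1,\dots,\lambda_n$ lie in $[-1,1]$, sum to zero, and have the following property. Let $\mathcal S$ be either*

*(a) the set of symmetric doubly stochastic matrices with eigenvalues $\lambda_i$, or*

*(b) the set of doubly stochastic matrices with singular values $(1+\lambda_i)/2$ and all diagonal entries equal to $1/2$.*

*Then $\mathcal S$ is a finite disjoint union of compact sets homeomorphic to $V$. The quotient of $\mathcal S$ by permutation similarity is homeomorphic to $V$.*

To discuss complexity we fix an input format. An instance of the DISVP-PE consists of rational numbers $g_i$ and the polynomial $\prod_i(z-\sigma_i^2)$, assumed to have rational coefficients. This format covers rational lists, and also the singular values of any rational matrix. An instance of the SDIEP is the rational polynomial $\prod_i(z-\lambda_i)$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. It contains NP; see [15].

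**Theorem 1.2.** *In this input format, solvability of the DISVP-PE is $\exists\mathbb R$-complete, even when $g_1=\dots=g_n=1/2$. Solvability of the SDIEP is $\exists\mathbb R$-complete, even when the trace is zero.*

Thus, unless $\mathrm{NP}=\exists\mathbb R$, neither problem has a solvability criterion that can be checked in polynomial time on such inputs, even with the help of a certificate of polynomial length. To our knowledge, neither theorem was known before. The spectra we construct are algebraic, and we do not claim $\exists\mathbb R$-hardness for lists of rational numbers.

The main difficulty is that no off-diagonal entry is prescribed, so the spectrum itself must force all the structure. We show that it can force an arbitrary pattern of exact zeros while leaving free parameters on which the equations are imposed. The matrix that does this is a long odd cycle with light chords and with every vertex doubled. Koval and Kwan [10] also recover a decorated cycle from a spectrum, for unweighted graphs. Here the competing matrices have arbitrary real weights, and a different argument is needed.

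We use the following notation. The norm $\|\cdot\|$ is the Frobenius norm, $e$ is the vector of ones, and $e_i$ is the $i$th coordinate vector. Absolute values of matrices and inequalities between them are entrywise. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. Indices in $\mathbb Z_q$ are read modulo $q$.

Section 2 constructs the instance. Section 3 proves the rigidity theorem. Section 4 deduces Theorems 1.1 and 1.2 and gives examples.

## 2. Reformulation

We first pass from singular values to eigenvalues.

**Lemma 2.1.** *Let $\lambda_1,\dots,\lambda_n\in[-1,1]$ have sum zero. Then $A\mapsto(I+A)/2$ is a bijection from the set (a) of Theorem 1.1 onto the set (b).*

**Proof.** A matrix $A$ in (a) is nonnegative with trace zero, so its diagonal vanishes. The matrix $(I+A)/2$ is positive semidefinite and therefore lies in (b).

Conversely, let $H=\sum\sigma_iu_iv_i^T$ be a singular value decomposition of a matrix in (b). Then

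$$\sum\sigma_i\,u_i^Tv_i=\operatorname{tr}H=n/2=\sum\sigma_i,$$

so $u_i=v_i$ whenever $\sigma_i>0$. Hence $H$ is symmetric with eigenvalues $\sigma_i$, and $2H-I$ lies in (a). □

### 2.1. Encoding the equations

Write $f_j=f_j^+-f_j^-$, where $f_j^\pm$ have nonnegative coefficients. These polynomials can be computed from $0,1,x_1,\dots,x_m$ by additions and multiplications. Let $L$ be the number of these operations plus $m+r$. By repeated doubling and squaring, $L$ is polynomial in the length of the input.

The next lemma is a version of von Staudt's classical constructions, which also underlie [11]. Expressing them through orthogonality in $\mathbb R^3$ is a known device; see [7]. We prove the exact form that we need.

**Lemma 2.2.** *One can construct in polynomial time an integer $N=3p=O(L)$ with $p\ge4$ and a symmetric $N\times N$ matrix $T=(t_{ab})$ as follows. The matrix $T$ has zero diagonal, no zero row, and entries in $\{0,\frac3{13},\frac4{13},\frac35,\frac{12}{13},1\}$. There is a continuous family $\Gamma(x)$, $x\in[-1,1]^m$, each member of which is the Gram matrix of a union of $p$ orthonormal bases of $\mathbb R^3$, such that:*

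*(i) A Gram matrix $\Gamma$ of $N$ unit vectors in $\mathbb R^3$ satisfies $|\Gamma-I|\le T$ if and only if $\Gamma=D\Gamma(x)D$ for some $x\in V$ and some signature matrix $D$.*

*(ii) If $\Gamma=D\Gamma(x)D$, then*

$$x_i=\frac{16}{9}\,\frac{\Gamma_{1,4+i}\,\Gamma_{14}}{\Gamma_{3,4+i}\,\Gamma_{34}}.\tag{2.1}$$

*Moreover, $D\Gamma(x)D=\Gamma(x)$ only if $D=\pm I$.*

*(iii) For $x\in[-1,1]^m$, the inequality $|\Gamma(x)-I|\le T$ holds outside $r$ symmetric pairs of positions. In the $j$th pair, $|\Gamma(x)_{ab}|\le|f_j(x)|$.*

**Proof.** We introduce unit vectors one at a time, together with bounds $|v_a^Tv_b|\le t_{ab}$. Every off-diagonal bound that is not mentioned equals $1$.

Require $v_1,v_2,v_3$ to be pairwise orthogonal, and put $(t_{14},t_{24},t_{34})=(3,12,4)/13$. The squares of these three bounds sum to one, so all three are attained. After an orthogonal transformation and changes of sign, $v_a=e_a$ for $a\le3$ and $v_4=(3,12,4)^T/13$.

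Regard vectors up to scale as points or lines of the projective plane, incidence being orthogonality. Represent the finite point $(u,w)$ by $(3u,12w,4)^T$. Then $v_3$ and $v_4$ are the points $(0,0)$ and $(1,1)$, while $v_1$ and $v_2$ are the points at infinity of the two axes. Read as lines, $v_1,v_2,v_3$ are the two axes and the line at infinity.

For $1\le i\le m$ introduce $v_{4+i}$ with $t_{2,4+i}=0$ and $t_{1,4+i}=3/5$. These bounds say exactly that $v_{4+i}$ represents a point $(x_i,0)$ with $|x_i|\le1$.

A new vector required to be orthogonal to two nonparallel earlier vectors is, up to sign, their normalized cross product. We can therefore join two distinct points and intersect two distinct lines. Using the line at infinity, we can also draw the parallel to a finite line through a finite point. In particular we obtain the points $(1,0)$ and $(0,1)$ and the line $w=1$.

Given $(u,0)$ and $(u',0)$, let $\ell$ be the line through $(0,1)$ and $(u,0)$. It is never horizontal.

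- The vertical through $(u',0)$ meets $w=1$ at $(u',1)$. The parallel to $\ell$ through this point meets the horizontal axis at $(u+u',0)$.
- The parallel through $(u',0)$ to the line joining $(1,0)$ and $(0,1)$ meets the vertical axis at $(0,u')$. The parallel to $\ell$ through this point meets the horizontal axis at $(uu',0)$.

None of these steps degenerates, whatever the values of $u$ and $u'$. In this way we construct all the points $(f_j^\pm(x),0)$.

For each $j$, introduce the vertical line through $(f_j^-(x),0)$ and require it to contain $(f_j^+(x),0)$. The inner product concerned has absolute value

$$\frac{12\,|f_j(x)|}{\sqrt{9f_j^+(x)^2+16}\,\sqrt{9f_j^-(x)^2+16}}\le|f_j(x)|,$$

and it vanishes exactly when $f_j(x)=0$.

Let $p$ be the number of vectors introduced so far. For each such vector $v$, put $y=v_1$ if $v$ is a finite point, and $y=v_3$ if $v$ is a point at infinity or a finite line. Then $v$ is never parallel to $y$. Add a vector $v'$ orthogonal to $v,y$ and a vector $v''$ orthogonal to $v,v'$. The $3p$ vectors now form $p$ orthonormal bases. The bound between $v''$ and any vector outside its own triple is $1$, so $T$ has no zero row.

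Let $\Gamma(x)$ be the Gram matrix obtained by using normalized cross products throughout and ignoring the $r$ incidence requirements. Assertions (i) and (iii) follow from the construction, and (2.1) follows by substitution. Finally, $v_4$ is orthogonal to none of $v_1,v_2,v_3$, and no unit vector is orthogonal to all three. The graph of nonzero entries of $\Gamma(x)$ is therefore connected, which gives the last part of (ii). □

### 2.2. Constructing the spectrum

We choose positive integers $s_1,\dots,s_N$ and an odd integer $q$ such that, for integers $c_0,\dots,c_N$ not all zero,

$$c_0+\sum_{a=1}^Nc_as_a\not\equiv0\pmod q\qquad\text{whenever } |c_0|\le5,\ \ \sum_{a=1}^N|c_a|\le16.\tag{2.2}$$

There are at most $11(2N+1)^{16}$ such coefficient vectors. Choose the $s_a$ in turn, each as small as possible subject to none of these expressions being the integer zero. A vector whose last nonzero coefficient is $c_a$ excludes at most one value of $s_a$. Then put $q=16\max_a s_a+7$. This takes polynomial time and gives $q=O(N^{16})$.

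Let $S=\{s_1,\dots,s_N\}\subset\mathbb Z_q$. By (2.2), a difference $s_a-s_b$ with $a\ne b$ determines the ordered pair $(a,b)$ and is not one of $0,\pm1,\dots,\pm5$.

**Convention on constants.** Both $X\lesssim Y$ and $X=O^*(Y)$ mean that $\|X\|\le2^{q^c}Y$ for an absolute constant $c$. We put

$$\varepsilon=2^{-q^{\nu}},$$

where $\nu$ is a sufficiently large absolute integer. Only a bounded number of estimates are chained below, and none of their exponents $c$ depends on $\nu$. Hence $\nu$ can be fixed so that each quantity shown to be $O^*(\varepsilon^{1/12})$ is below every threshold $2^{-q^c}$ that we use. Note that $\varepsilon$ has polynomially many digits.

Let $R$ be the cyclic shift on $\mathbb R^{\mathbb Z_q}$, and let $P_0=(R+R^{-1})/2$. For a symmetric $q\times q$ matrix $P$, let $P^\circ$ be obtained by replacing the entries $P_{i,i\pm1}$ with zeros. Since $q$ is odd, the system $y_{i-1}+y_i=b_i$ has the unique solution

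$$y_i=\tfrac12(b_{i+1}-b_{i+2}+\dots+b_{i+q}).$$

Thus every choice of $P^\circ$ extends uniquely to a symmetric matrix with row sums one. Any two symmetric matrices with row sums one satisfy

$$\|P-P'\|\lesssim\|P^\circ-P'^\circ\|.\tag{2.3}$$

Let $Z_*$ have the entry $\varepsilon t_{ab}$ in position $(s_a,s_b)$ and zeros elsewhere. Let $P_*$ be the symmetric matrix with row sums one and $P_*^\circ=Z_*$. By (2.3), $\|P_*-P_0\|\lesssim\varepsilon$. Hence $P_*$ is a rational doubly stochastic matrix with zero diagonal.

Put $n=2q$. The prescribed spectrum $\Lambda$ consists of the eigenvalues of $P_*$ together with

$$(p-1)\varepsilon\ \ (3\text{ times}),\qquad-\varepsilon\ \ (N-3\text{ times}),\qquad0\ \ (q-N\text{ times}).\tag{2.4}$$

Its members lie in $[-1,1]$ and sum to zero. The characteristic polynomials of $P_*$ and $(I+P_*)^2/4$ can be computed in polynomial time. The same is therefore true of the input polynomials of both problems.

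Index the rows of a symmetric $2q\times2q$ matrix $A$ by $\mathbb Z_q\times\{\pm1\}$. There are unique $q\times q$ matrices $P,C,B$, with $P$ and $B$ symmetric, such that

$$A_{(i,\eta),(j,\eta')}=\tfrac12\left(P_{ij}+\eta'C_{ij}+\eta C_{ji}+\eta\eta'B_{ij}\right).\tag{2.5}$$

We write $A=\mathcal A(P,C,B)$. In the orthonormal basis $(e_{(i,1)}\pm e_{(i,-1)})/\sqrt2$, this matrix becomes

$$\begin{bmatrix}P&C\\C^T&B\end{bmatrix}.\tag{2.6}$$

For $C=0$ this is the usual decomposition of a two-fold lift of a graph [2].

If $A$ is doubly stochastic, then so is $P$, and

$$C^Te=0,\qquad|C|\le P,\qquad|B|\le P.\tag{2.7}$$

Indeed, $P_{ij}$ is half the sum of four entries of $A$, while $C_{ij}$ and $B_{ij}$ are halves of signed sums of the same entries. Conversely, $\mathcal A(P,0,B)$ is doubly stochastic whenever $P$ is doubly stochastic and $|B|\le P$. In such a matrix, exchanging the indices $(i,1)$ and $(i,-1)$ changes the sign of row $i$ and column $i$ of $B$.

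## 3. Rigidity analysis

In this section we prove that the spectrum determines the blocks $P$ and $C$ exactly.

**Theorem 3.1.** *Let $A$ be a symmetric doubly stochastic matrix of order $2q$ whose eigenvalues are those of $P_*$ together with $q$ numbers in $[-q\varepsilon,q\varepsilon]$. Then $A$ is permutation similar to $\mathcal A(P_*,0,B)$ for some symmetric $B$.*

Throughout the section $A$ satisfies these hypotheses. About $T$ we use only that it is symmetric, has zero diagonal and no zero row, and has all its nonzero entries in $[1/5,1]$.

The proof has three steps. The odd power sums force $A$ to be close to the doubled cycle. The double eigenvalues of the cycle then split into close pairs, whose means control $C$ and the total weight of the chords of each length. Finally, the gaps within the pairs determine where the chords lie.

### 3.1. Locating the cycle

**Lemma 3.1.** *After a permutation similarity, $A=\mathcal A(P,C,B)$ with*

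$$\|P-P_0\|\lesssim\varepsilon,\qquad\|B\|+\|C\|\lesssim\varepsilon^{1/12}.$$

**Proof.** We call the indices of $A$ vertices. The weight of a walk is the product of the entries of $A$ along it.

By Weyl's inequality [8], the ordered eigenvalues of $P_*$ and $P_0$ differ by $O^*(\varepsilon)$. Hence $\operatorname{tr}A^l=\operatorname{tr}P_0^l+O^*(\varepsilon)$ for $1\le l\le q$. Now $\operatorname{tr}P_0^l=0$ for odd $l<q$, so

$$\text{every closed walk of odd length less than }q\text{ has weight }O^*(\varepsilon).\tag{3.1}$$

For $l=q$ we have

$$\operatorname{tr}A^q=2q\,2^{-q}+O^*(\varepsilon).\tag{3.2}$$

Some closed walk of length $q$ therefore has weight at least $(4q)^{-q}$. If it repeated a vertex, it would contain a shorter odd closed walk of at least the same weight, contrary to (3.1). So it is a cycle. Label its vertices by $\mathbb Z_q$ and put $w_i=A_{i,i+1}$. Every arc of this cycle has weight at least $(4q)^{-q}$.

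Let $W$ be the symmetric $q\times q$ matrix with $W_{i,i+1}=w_i$ and $W^\circ=0$. If $j\ne i\pm1$, then $i$ and $j$ are joined by an arc of even length at most $q-3$. By (3.1), the principal submatrix of $A$ on the cycle is $W+O^*(\varepsilon)$.

We have $\det W=2\prod w_i$. Deleting one vertex leaves a path of even order, whose determinant is, up to sign, the product of the squares of alternate weights. Consequently

$$\|W^{-1}\|\lesssim1,\qquad1\lesssim|(W^{-1})_{jj}|\quad(j\in\mathbb Z_q).\tag{3.3}$$

For each vertex $v$ put $b_v=(A_{iv})_{i\in\mathbb Z_q}$. Replacing the $q$ small eigenvalues of $A$ with zeros changes $A$ by $O^*(\varepsilon)$ and gives a matrix of rank $q$. By (3.3), its principal submatrix on the cycle is invertible, so the corresponding Schur complement vanishes. Thus, for all vertices $u,v$,

$$A_{uv}=b_u^TW^{-1}b_v+O^*(\varepsilon).\tag{3.4}$$

Let $v$ be a vertex outside the cycle. If $j-i\notin\{0,\pm2\}$, the odd arc between $i$ and $j$ has length at most $q-4$, and (3.1) gives $A_{iv}A_{jv}\lesssim\varepsilon$. The coordinates of $b_v$ exceeding $\varepsilon^{1/3}$ therefore lie in a set $\{i-1,i+1\}$. We may write

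$$b_v=\alpha We_i+\beta e_{i+1}+O^*(\varepsilon^{1/3}),\qquad|\alpha|+|\beta|\lesssim1.$$

Then (3.4) gives $A_{vv}=\beta^2(W^{-1})_{i+1,i+1}+O^*(\varepsilon^{1/3})$. Since $A_{vv}\lesssim\varepsilon$ by (3.1), it follows from (3.3) that $|\beta|\lesssim\varepsilon^{1/6}$. Using (3.4) again, we get $A_{uv}=\alpha A_{ui}+O^*(\varepsilon^{1/6})$ for every $u$. Summing over $u$ gives $\alpha=1+O^*(\varepsilon^{1/6})$.

Put $\pi(v)=i$ for such a vertex, and $\pi(i)=i$ on the cycle. We have shown that $b_v=We_{\pi(v)}+O^*(\varepsilon^{1/6})$ for every vertex. Hence

$$A_{uv}=W_{\pi(u)\pi(v)}+O^*(\varepsilon^{1/6}).\tag{3.5}$$

Let $n_i=|\pi^{-1}(i)|\ge1$ and $y_i=n_in_{i+1}w_i$. Inserting (3.5) into the row sums and into (3.2), we obtain

$$y_{i-1}+y_i=n_i+O^*(\varepsilon^{1/6}),\qquad2^q\prod_in_iw_i=1+O^*(\varepsilon^{1/6}).$$

Therefore

$$\prod_i\left(1-\frac{(\sqrt{y_{i-1}}-\sqrt{y_i})^2}{y_{i-1}+y_i}\right)=\prod_i\frac{2\sqrt{y_{i-1}y_i}}{y_{i-1}+y_i}=1+O^*(\varepsilon^{1/6}).$$

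Each factor lies in $[0,1]$ and so is at least the product. This yields $|y_i-y_{i-1}|\lesssim\varepsilon^{1/12}$. The integers $n_i$ must then be equal, and since they sum to $2q$, they all equal $2$. It follows that $w_i=1/4+O^*(\varepsilon^{1/12})$. Labelling the two elements of $\pi^{-1}(i)$ by $(i,\pm1)$, we get

$$\|A-\mathcal A(P_0,0,0)\|\lesssim\varepsilon^{1/12}.$$

It remains to improve the bound on $P$. If $j\ne i\pm1$, the vertices $(i,\eta)$ and $(j,\eta')$ are joined by a walk of even length at most $q-3$ along entries exceeding $1/8$. By (3.1), $\|P^\circ\|\lesssim\varepsilon$. Now (2.3) gives $\|P-P_0\|\lesssim\varepsilon$. □

A *dihedral map* is a map $\phi(i)=\pm i+c$ of $\mathbb Z_q$. We write $P^\phi$ for the matrix $P$ relabelled by $\phi$. Relabelling the first coordinate of the indices of $A$ by such a map preserves the conclusion of Lemma 3.1. We may thus assume that

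$$\|P-P_*\|\le\|P^\phi-P_*\|\quad\text{for every dihedral map }\phi.\tag{3.6}$$

Put

$$X=P-P_0,\qquad X_*=P_*-P_0,\qquad\delta=\|P-P_*\|+\|C\|^2.$$

Our aim is to show that $\delta\lesssim\varepsilon\delta$, which forces $\delta=0$.

### 3.2. Comparing the eigenvalues

The eigenvalues of $P_0$ are $\theta_k=\cos(2\pi k/q)$ for $0\le k\le(q-1)/2$. The first is simple and the others are double. They are at distance at least $8/q^2$ from each other and from zero. Let $E_k$ be the corresponding orthogonal projections. Then

$$R^d+R^{-d}=\sum_k2\cos(2\pi kd/q)\,E_k.\tag{3.7}$$

Put $\rho=\varepsilon+\|B\|+\|C\|$, so that $\rho\lesssim\varepsilon^{1/12}$. The next lemma uses the standard contour integral expansion [9]. What matters is that every error term vanishes with $\delta$.

**Lemma 3.2.** *For every $k$,*

$$\operatorname{tr}E_k(X-X_*)+\theta_k^{-1}\operatorname{tr}E_kCC^T=O^*(\rho\delta),\tag{3.8}$$

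$$\operatorname{tr}\big((E_kX)^2\big)-\operatorname{tr}\big((E_kX_*)^2\big)=O^*(\varepsilon^2\delta+\rho\|C\|^2).\tag{3.9}$$

**Proof.** Let $\gamma$ be the circle of radius $q^{-2}$ about $\theta_k$. The resolvents of $P_0,P,P_*$ and $B$ are $O^*(1)$ on $\gamma$. For a symmetric matrix $M$ and $l=1,2$, let $\mu_l(M)$ be the sum of $(\lambda-\theta_k)^l$ over the eigenvalues $\lambda$ of $M$ inside $\gamma$. By hypothesis, $\mu_l(A)=\mu_l(P_*)$.

Suppose that $M$ has no eigenvalue on $\gamma$, and that

$$\det(zI-M')=\det(zI-M)\det(I-Y(z)),$$

where $Y$ is analytic near $\gamma$ and $\|Y(z)\|<1$ there. The argument principle, an integration by parts and the series for the logarithm give

$$\mu_l(M')-\mu_l(M)=\frac1{2\pi\mathrm i}\oint_\gamma l(z-\theta_k)^{l-1}\sum_{j\ge1}\frac{\operatorname{tr}Y(z)^j}{j}\,dz.\tag{3.10}$$

First take $M=P_0$, $M'=P$ and $Y=(zI-P_0)^{-1}X$. The terms with $j\le l$ contribute $\operatorname{tr}((E_kX)^l)$. Do the same for $P_*$ and subtract. Since $\|X\|,\|X_*\|\lesssim\varepsilon$, the difference of the $j$th terms is at most $K^j\varepsilon^{j-1}\|X-X_*\|$ for some $K\lesssim1$. Hence

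$$\mu_l(P)-\mu_l(P_*)=\operatorname{tr}\big((E_kX)^l\big)-\operatorname{tr}\big((E_kX_*)^l\big)+O^*(\varepsilon^l\delta).\tag{3.11}$$

Next take $M=P\oplus B$ and $M'=A$. By (2.6) and the Schur determinant formula, we may use

$$Y=(zI-P)^{-1}C(zI-B)^{-1}C^T=z^{-1}(zI-P_0)^{-1}CC^T+O^*(\rho\|C\|^2).$$

The terms of (3.10) with $j\ge2$ sum to $O^*(\|C\|^4)$, and $B$ has no eigenvalue inside $\gamma$. Taking residues gives

$$\mu_1(A)-\mu_1(P)=\theta_k^{-1}\operatorname{tr}E_kCC^T+O^*(\rho\|C\|^2),\qquad\mu_2(A)-\mu_2(P)=O^*(\rho\|C\|^2).$$

Adding (3.11) proves the lemma. □

**Lemma 3.3.** *We have $\rho\lesssim\varepsilon$, $\delta\lesssim\varepsilon$ and $\|C\|^2\lesssim\varepsilon\delta$.*

**Proof.** Consider

$$G=I-(R^2+R^{-2})+(R^4+R^{-4}),\qquad\text{for which}\quad GP_0=\tfrac12(R^5+R^{-5}).$$

By (3.7), $G=\sum_k\alpha_kE_k$ with $|\alpha_k|\le5$. Multiply (3.8) by $\alpha_k\theta_k$ and sum over $k$. Since $(P_*)_{i,i+5}=0$, we get

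$$\sum_iP_{i,i+5}+\operatorname{tr}C^TGC=O^*(\rho\delta).\tag{3.12}$$

Let $C'$ be obtained from $C$ by putting zeros wherever $P_*$ has a zero. By (2.7), $\|C-C'\|\le\|P-P_*\|\le\delta$. Also $\|C'\|\le\rho$ and $\|C-C'\|\le\rho$. Hence (3.12) remains true with $C'$ in place of $C$. Moreover, $C^Te=0$ gives

$$\|C'^Te\|^2\lesssim\rho\delta.\tag{3.13}$$

Let $y$ be column $j$ of $C'$. It is supported on $\{j-1,j+1\}$, together with $S\setminus\{j\}$ if $j\in S$. By (2.2), the only two of these indices that differ by $\pm2$ or $\pm4$ are $j-1$ and $j+1$. Therefore

$$y^TGy=(y_{j+1}-y_{j-1})^2+\sum_{i\ne j\pm1}y_i^2.$$

Since $y_{j+1}+y_{j-1}=e^Ty-\sum_{i\ne j\pm1}y_i$, it follows that $\|y\|^2\lesssim y^TGy+(e^Ty)^2$. Now sum over the columns. The first sum in (3.12) is nonnegative, so (3.12) and (3.13) give $\|C'\|^2\lesssim\rho\delta$. Thus

$$\|C\|^2\lesssim\rho\delta.\tag{3.14}$$

By Weyl's inequality, each eigenvalue of $B$ is within $\|C\|$ of an eigenvalue of $A$. The latter is $O^*(\varepsilon^{1/12})$, so it is not an eigenvalue of $P_*$ and must lie in $[-q\varepsilon,q\varepsilon]$. Hence $\rho\lesssim\varepsilon+\|C\|$.

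On the other hand, $\delta\lesssim\varepsilon+\|C\|^2$. Substituting this in (3.14) and absorbing the term $\rho\|C\|^2$ gives $\|C\|^2\lesssim\rho\varepsilon$. Thus $\rho\lesssim\varepsilon+\sqrt{\rho\varepsilon}\le2\sqrt{\rho\varepsilon}$, and so $\rho\lesssim\varepsilon$. The other two assertions follow. □

We now translate Lemma 3.2 into information about the entries of $P^\circ$. Let $\Omega=\{2s-2s':s,s'\in S\}$. For a symmetric $q\times q$ matrix $Z$ define

$$\tau_d(Z)=\sum_iZ_{i,i+d},\qquad h_Z=\sum_{i,j}Z_{ij}h_{ij},\qquad Q(Z)=\sum_{u-v\in\Omega}h_Z(u)h_Z(v),$$

where

$$h_{ij}=e_{2i}+e_{2j}-e_{i+j-1}-e_{i+j+1}\in\mathbb R^{\mathbb Z_q}.$$

The functions $\tau_d$ and $Q$ are invariant under dihedral relabelling. Since $h_{i,i\pm1}=0$, we also have $Q(Z)=Q(Z^\circ)$.

**Corollary 3.1.** *For every $d\in\mathbb Z_q$,*

$$\tau_d(P^\circ)-\tau_d(Z_*)=O^*(\varepsilon\delta),\qquad Q(P^\circ)-Q(Z_*)=O^*(\varepsilon^2\delta).$$

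**Proof.** Lemmas 3.2 and 3.3 give

$$\operatorname{tr}E_k(X-X_*)=O^*(\varepsilon\delta),\qquad\operatorname{tr}\big((E_kX)^2\big)-\operatorname{tr}\big((E_kX_*)^2\big)=O^*(\varepsilon^2\delta).\tag{3.15}$$

Since $X^\circ=P^\circ$ and $X_*^\circ=Z_*$, the first assertion follows from (3.7).

For a $q$th root of unity $\zeta$, put $\widehat X(\zeta)=\sum_{i,j}X_{ij}\zeta^{i+j}$. If $\zeta=\exp(\pm2\pi\mathrm ik/q)\ne1$, then $v=q^{-1/2}(\zeta^j)_j$ and $\bar v$ form an orthonormal basis of the complex range of $E_k$. Computing in this basis, we find

$$\operatorname{tr}\big((E_kX)^2\big)=\tfrac12(\operatorname{tr}E_kX)^2+2q^{-2}|\widehat X(\zeta)|^2.$$

The same holds for $X_*$. By (3.15),

$$|\widehat X(\zeta)|^2-|\widehat X_*(\zeta)|^2=O^*(\varepsilon^2\delta).\tag{3.16}$$

Both matrices have zero row sums, so (3.16) is trivial for $\zeta=1$. For the same reason,

$$\sum_uh_X(u)\zeta^u=-(\zeta+\zeta^{-1})\widehat X(\zeta).$$

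Fourier inversion now gives

$$Q(X)=\sum_{\zeta^q=1}\Big(\frac1q\sum_{d\in\Omega}\zeta^{-d}\Big)\,|\zeta+\zeta^{-1}|^2\,|\widehat X(\zeta)|^2,$$

and likewise for $X_*$. The second assertion follows from (3.16). □

### 3.3. Locating the chords

It remains to show that $Z_*$ and its dihedral images are sharp maximizers of $Q$ among the symmetric nonnegative matrices with the same sums $\tau_d$.

**Lemma 3.4.** *If $U\subset\mathbb Z_q$ and $U-U\subset S-S$, then $U$ is contained in a dihedral image of $S$. In particular, $|U|\le N$.*

**Proof.** After a translation, $0\in U$. Every other element of $U$ is $s_a-s_b$ for a unique ordered pair $(a,b)$. Let $(a,b)$ and $(c,d)$ be two such pairs. Then $s_a-s_b-s_c+s_d\in S-S$. By (2.2), two of the four terms must cancel formally, so $a=c$ or $b=d$.

If any two pairs of a family agree in some coordinate, then all of them agree in the same coordinate. Hence $U\subset s_a-S$ for some $a$, or $U\subset S-s_b$ for some $b$. □

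**Proposition 3.1.** *Let $Z\ge0$ be symmetric, with $\tau_d(Z)=\tau_d(Z_*)$ for all $d$. Then there is a dihedral map $\phi$ such that*

$$Q(Z_*)-Q(Z)\ge\frac{\varepsilon}{50q^4}\,\|Z^\phi-Z_*\|.$$

**Proof.** When $t_{ab}>0$, call each of the $q$ translates of $\{s_a,s_b\}$ a *chord of type* $\{a,b\}$. For a chord $F=\{i,j\}$, write $Z_F=Z_{ij}$ and $h_F=h_{ij}$. The hypothesis says that $Z$ is supported on chords and that the weights $Z_F$ of type $\{a,b\}$ sum to $\varepsilon t_{ab}$. We have

$$Q(Z)=4\sum_{F,F'}Z_FZ_{F'}\,\kappa(F,F'),\qquad\kappa(F,F')=\sum_{u-v\in\Omega}h_F(u)h_{F'}(v).$$

Call $F$ and $F'$ *compatible* if $F-F'\subset S-S$. Each chord is compatible with itself. Dihedral maps preserve types and compatibility.

We claim that $\kappa(F,F')\le4$ if the types differ and $\kappa(F,F')\le6$ if they agree, with equality exactly for compatible chords.

Write $F=i+\{s_a,s_b\}$ and $F'=j+\{s_c,s_d\}$. Then $\kappa(F,F')$ is a sum of sixteen terms. Each is $\pm1$ times the indicator of the condition $2(i-j)+\omega\in\Omega$. Here $\omega$ is the formal difference between one of $2s_a,\ 2s_b,\ s_a+s_b\pm1$ and one of $2s_c,\ 2s_d,\ s_c+s_d\pm1$.

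If the terms belonging to $\omega$ and $\omega'$ are both nonzero, then $\omega-\omega'\in\Omega-\Omega$. This is a relation of the kind considered in (2.2), so it holds formally. Hence $\omega$ and $\omega'$ have the same constant term, and their coefficients of $s_1,\dots,s_N$ agree modulo $2$. The sixteen terms are of three kinds.

- Four positive *end terms* have constant term $0$ and even coefficients. They are all nonzero exactly when $F$ and $F'$ are compatible.
- Eight negative terms have constant term $\pm1$.
- Four positive *middle terms* have constant terms $-2,0,0,2$ and linear part $s_a+s_b-s_c-s_d$.

Suppose that the types differ. Then the linear part of the middle terms has an odd coefficient. A nonzero end term excludes all terms of the other two kinds, and the middle terms contribute at most $2$. This proves the claim in this case.

Suppose that the types agree. The two middle terms with constant term $0$ now have $\omega=0$, so they equal one of the end terms. A nonzero end term excludes the other ten terms, which contribute at most $1$. The claim follows again.

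All chords contained in $S$ are pairwise compatible. The upper bounds in the claim depend only on the types, and $\kappa$ is an integer. Therefore

$$Q(Z_*)-Q(Z)\ge\sum_{F,F'\text{ incompatible}}Z_FZ_{F'}.\tag{3.17}$$

Select a chord of largest weight in each type. Each selected chord has weight at least $\varepsilon/(5q)$. If two selected chords are incompatible, the right side of (3.17) is at least $\varepsilon^2/(25q^2)$. Since $\|Z-Z_*\|\le2q^2\varepsilon$, the proposition holds in this case.

Otherwise, the union $U$ of the selected chords satisfies $U-U\subset S-S$. By Lemma 3.4, after a dihedral relabelling we have $U\subset S$. The selected chord of type $\{a,b\}$ is then $\{s_a,s_b\}$. Since $T$ has no zero row, $U=S$.

Let $F$ be an unselected chord. It is not contained in $S$, so $|S\cup F|>N$. By Lemma 3.4, it is incompatible with some selected chord. If $w$ is the total weight of the unselected chords, the right side of (3.17) is therefore at least $\varepsilon w/(5q)$. The absolute values of the entries of $Z-Z_*$ sum to $4w$, so $\|Z-Z_*\|\le4w$. This proves the proposition. □

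**Proof of Theorem 3.1.** If $\tau_d(Z_*)>0$, then $\tau_d(Z_*)\ge\varepsilon/5$. In this case Corollary 3.1 and $\delta\lesssim\varepsilon$ give $\tau_d(P^\circ)>0$.

For each $d$, multiply the entries $P^\circ_{i,i+d}$ by $\tau_d(Z_*)/\tau_d(P^\circ)$, or by zero if $\tau_d(Z_*)=0$. The resulting matrix $Z$ satisfies the hypotheses of Proposition 3.1. Because $P^\circ\ge0$,

$$\|Z-P^\circ\|\le\sum_d|\tau_d(P^\circ)-\tau_d(Z_*)|\lesssim\varepsilon\delta.$$

Both $Z$ and $P^\circ$ are $O^*(\varepsilon)$, and $Q$ is a quadratic form with bounded coefficients. Hence $Q(Z)-Q(P^\circ)=O^*(\varepsilon^2\delta)$. By Corollary 3.1,

$$Q(Z_*)-Q(Z)=O^*(\varepsilon^2\delta).$$

Proposition 3.1 gives $\|Z^\phi-Z_*\|\lesssim\varepsilon\delta$ for some dihedral map $\phi$. By (3.6) and (2.3),

$$\|P-P_*\|\le\|P^\phi-P_*\|\lesssim\|P^\circ-Z\|+\|Z^\phi-Z_*\|\lesssim\varepsilon\delta.$$

Together with Lemma 3.3 this yields $\delta\lesssim\varepsilon\delta$. By the choice of $\varepsilon$, we conclude that $\delta\le\delta/2$. Thus $P=P_*$ and $C=0$. □

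## 4. Solvability and examples

For $x\in[-1,1]^m$, let $B(x)$ have the entry $\varepsilon(\Gamma(x)-I)_{ab}$ in position $(s_a,s_b)$ and zeros elsewhere. Put

$$A(x)=\mathcal A(P_*,0,B(x)),\qquad H(x)=\tfrac12(I+A(x)).$$

The Gram matrix of a union of $p$ orthonormal bases of $\mathbb R^3$ has nonzero eigenvalues $p,p,p$. Hence $A(x)$ has spectrum $\Lambda$ for every $x$. When $x\in V$ we also have $|B(x)|\le P_*$, so $A(x)$ is doubly stochastic.

**Proof of Theorem 1.1.** By Lemma 2.1 it is enough to treat the set (a). Let $A$ be a symmetric doubly stochastic matrix with spectrum $\Lambda$. By Theorem 3.1 we may assume that $A=\mathcal A(P_*,0,B)$. Then $|B|\le P_*$, and $B$ has the eigenvalues (2.4). Thus $Y=B/\varepsilon$ has zero diagonal and satisfies

$$Y^3=(p-2)Y^2+(p-1)Y.\tag{4.1}$$

Let $i\notin S$. Row $i$ of $Y$ is supported on $\{i-1,i+1\}$, and $Y_{i-1,i+1}=0$. Hence $(Y^3)_{ii}=0$. By (4.1), $(Y^2)_{ii}=0$, so this row vanishes. It follows that $Y$ is supported on $S\times S$.

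The matrix $\Gamma=I+(Y_{s_as_b})_{a,b}$ has unit diagonal and nonzero eigenvalues $p,p,p$. It is therefore the Gram matrix of $N$ unit vectors in $\mathbb R^3$, and $|\Gamma-I|\le T$. By Lemma 2.2, $\Gamma=D\Gamma(x)D$ with $x\in V$. Exchanging $(s_a,1)$ and $(s_a,-1)$ whenever $D_{aa}=-1$ turns $A$ into $A(x)$. So $\mathcal S$ is the union of the images of $\{A(x):x\in V\}$ under permutation similarities.

Suppose next that a permutation similarity takes $A(x)$ to $A(x')$, where $x,x'\in V$. In both matrices, the entries exceeding $1/8$ are those joining $(i,\eta)$ to $(i\pm1,\eta')$. Two vertices have the same neighbours in this graph exactly when their first coordinates agree. The permutation therefore permutes the pairs $\{(i,1),(i,-1)\}$ according to a dihedral map $\phi$.

This map preserves $P_*$, and hence $S$. Since $\phi(s_a)-\phi(s_b)=\pm(s_a-s_b)$, it preserves every pair $\{s_a,s_b\}$. As $N\ge3$, it fixes $S$ pointwise, and so it is the identity. The permutation thus consists of exchanges within pairs, and $D\Gamma(x)D=\Gamma(x')$ for the corresponding signature matrix $D$. By Lemma 2.2(ii), $x=x'$ and $D=\pm I$. In particular, the permutation fixes every matrix $A(y)$.

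Consequently $x\mapsto A(x)$ is injective, and any two of the above images are equal or disjoint. The induced map from the compact set $V$ to the Hausdorff quotient of $\mathcal S$ is a continuous bijection, hence a homeomorphism. □

For hardness we use the following result.

**Theorem 4.1** (Abrahamsen, Adamaszek and Miltzow [1])**.** *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_k$ and $y_iy_j=1$ has a solution in $[1/2,2]^m$.*

**Proof of Theorem 1.2.** Substitute $y_i=(5+3x_i)/4$ in such a system and clear denominators. We obtain a set $V$ of the form (1.2). Theorem 1.1 reduces the question whether $V\ne\emptyset$ to each of the two restricted problems.

For membership in $\exists\mathbb R$, take as unknowns the entries of $H$ and of the first $n$ powers of $H^TH$. They are linked by polynomially many quadratic equations. Double stochasticity and the prescribed diagonal are linear conditions. By Newton's identities, prescribing the characteristic polynomial amounts to prescribing the traces of these powers. The SDIEP is handled in the same way. □

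We close this section with three applications of the construction.

**Example 4.1.** Let $\Delta$ be a finite simplicial complex on $\{1,\dots,m\}$. Consider the equations $x_i=y_i^2$, $y_i=z_i^2$, $\sum_i x_i=1$, and $\prod_{i\in J}x_i=0$ for each nonface $J$. Their solution set in the cube projects onto the geometric realization of $\Delta$ with finite fibres. More directly, the single equation $x_1^2+\dots+x_m^2=1$ gives a DISVP-PE whose solutions, modulo permutation similarity, form a sphere of dimension $m-1$.

The arithmetic of the solutions is equally unrestricted. Let $\alpha$ be a real algebraic number. After a rational affine change of variable, it is the only root of its minimal polynomial in $[-1,1]$. The corresponding instance has exactly one solution up to permutation similarity. By (2.1), the field generated by the entries of that solution contains $\alpha$.

**Example 4.2.** Given the system (1.2), introduce one more variable $y$ and consider

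$$y(y-1)=0,\qquad(1-y)x_i=0\ \ (1\le i\le m),\qquad yf_j(x)=0\ \ (1\le j\le r).$$

Its solution set in the cube consists of the origin and a disjoint copy of $V$. The associated spectrum is therefore always realizable, and its realization is unique up to permutation similarity if and only if $V=\emptyset$. This bears on Fang's question [6]: for a realizable spectrum given by its rational characteristic polynomial, deciding non-uniqueness is $\exists\mathbb R$-hard.

**Example 4.3.** As in [5], let $\mathcal M$ be the set of matrices with the prescribed singular values, and let $\mathcal K$ be the set of doubly stochastic matrices with the prescribed diagonal. The alternating projection method takes a nearest point $M_{j+1}\in\mathcal M$ to $H_j$, and then the nearest point $H_{j+1}\in\mathcal K$ to $M_{j+1}$.

In our instances, $H(x)\in\mathcal M$ for every $x\in[-1,1]^m$. Replace with zeros the entries of $B(x)$ in the exceptional positions of Lemma 2.2(iii). This produces a matrix $\widetilde H(x)\in\mathcal K$ with

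$$\|H(x)-\widetilde H(x)\|\le\Big(\sum_jf_j(x)^2\Big)^{1/2}.\tag{4.2}$$

By repeated squaring, both systems below have $L=O(k)$. They give instances of order $O(k^{16})$ whose input length is polynomial in $k$.

*An unsolvable instance with a tiny residual.* Take $f_1=x^{2^k}$ and $f_2=2x-1$. Then $\mathcal M\cap\mathcal K=\emptyset$, whereas (4.2) at $x=1/2$ gives

$$0<\operatorname{dist}(\mathcal M,\mathcal K)\le2^{-2^k}.$$

Thus even a residual that is doubly exponentially small in $k$ does not certify solvability.

*A solvable instance with slow progress.* Take only $f_1=x^{2^k}$. The solutions are the finitely many matrices permutation similar to $H(0)$. Start from $H_0=\widetilde H(x)$ with $x>0$ small, and let $d=\|H_0-H(0)\|$ be its distance from the solution set. Then $d\to0$ as $x\to0$. Since $\Gamma(x)_{15}=3x/\sqrt{9x^2+16}$, we also have $d\ge c_kx$ for some $c_k>0$.

Each projection moves the iterate no farther than the preceding one did, and by (4.2) the first moves it by at most $x^{2^k}$. Hence $\|H_j-H_0\|\le2jx^{2^k}$. Halving the distance from the solution set therefore takes at least

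$$\frac{d}{4x^{2^k}}\ge c_k'\,d^{\,1-2^k}$$

iterations, where $c_k'>0$ depends only on $k$. Such starting points exist arbitrarily close to a solution.

## 5. Conclusion

We have shown that the DISVP-PE with constant diagonal $1/2$ and the SDIEP with trace zero reproduce, modulo permutation similarity, the solution set of any system of integer polynomial equations on a cube. When the spectral data are given by a rational polynomial, both problems are $\exists\mathbb R$-complete.

We do not know whether $\exists\mathbb R$-hardness persists when every prescribed value is rational. In that case NP-hardness follows by adapting the argument of [3]. Take rationals $a_1,\dots,a_m\in(0,1]$ with sum $2$, and pad $(1,1,-a_1,\dots,-a_m)$ with zeros to length $2^{k+1}$, where $k$ is least with $2^k>m$. A symmetric doubly stochastic realization splits into two irreducible blocks of trace zero, and so partitions the $a_i$ into two parts of sum one. Conversely, such a partition gives two blocks of order $2^k$, each realized by using the columns of a normalized Hadamard matrix as eigenvectors. Lemma 2.1 transfers this to the DISVP-PE.

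Our rigidity theorem uses the row sums in an essential way. It does not cover the problem of Wu and Lin [18] for general nonnegative matrices.
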